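# The Redundancy of Nearly Unbiased MDL Estimators for Exponential Families

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Minimum Description Length (MDL) estimator is known to match a Bayes estimator and a bias-corrected maximum-likelihood estimator to order $1/N$, provided that the quantization of the parameter is ignored. We determine what a small bias costs when the quantization is kept. We treat $n$-dimensional exponential families on a compact convex set of interior parameters, and two-part codes whose codepoints have norm at most the sample size $N$. a) If the MDL estimator has bias $O(1/N)$, the worst-case redundancy is at least $(n/2)\ln N+(n/2)\ln\ln N-O(1)$. b) This order is attained by codes whose bias is $o(1/N)$, in either the canonical or the expectation parameter. c) For $n=1$ we find the constant term. If the higher moments of the estimator are also required to be stable under local shifts of the parameter, the constant lies between those given by lattice sphere packing and by the Cohn–Elkies bound. This determines it for $n=8$ and $24$ and, by a recent preprint, for $n=2$. The results extend to bias $O(\varepsilon/\sqrt N)$ whenever $N^{-1/2}\le\varepsilon\to0$.**

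***Index Terms*—Bias, exponential family, Minimum Description Length principle, quantization, sphere packing, two-part code.**

## I. Introduction

A two-part code names a parameter from a countable codebook and then encodes the data with that parameter. The MDL estimator is the parameter that makes the whole message shortest [2], [14], [18]. In this paper we ask how small its bias can be, and how much code length a small bias requires.

The question comes from Takeuchi [16]. He derives a quantization with cells of side about $N^{-1/2}$, discards the quantization error, and studies the *idealized* estimator
$$\arg\max_\theta\; p(x^N|\theta)\,w(\theta)/w_J(\theta),$$
where $w$ is a prior and $w_J$ is Jeffreys prior. When $w$ is uniform in the expectation parameter, he shows that this estimator agrees to order $1/N$ with the projected Bayes estimator under Jeffreys prior, and that it is unbiased to that order in the canonical parameter. When $w\propto w_J$, it is unbiased in the expectation parameter. The first of these estimators is also that of Firth [8]. Okudo and Yano [12] have extended the comparison with Bayes estimators to general models, and Makalic and Schmidt [11] the bias formula. All these results concern an estimator that varies continuously with the data.

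The discarded error, however, has order $N^{-1/2}$, which is much larger than the terms being compared. One might hope that a good codebook makes it cancel on average. We show that this is impossible for any code whose redundancy stays within a constant of the minimax value
$$\frac n2\ln\frac N{2\pi e}+\ln\int w_J\,d\theta+o(1)$$
of Clarke and Barron [5]. More precisely, reducing the bias to $O(\varepsilon/\sqrt N)$, where $N^{-1/2}\le\varepsilon\to 0$, costs an additional
$$\frac n2\ln\ln\frac1\varepsilon+O(1)$$
nats in the worst case over a compact interior parameter set. The lower bound (Theorem 1) allows arbitrary code lengths and arbitrary codepoints of norm at most $N$. The matching construction (Theorem 2) works for every minimal exponential family, discrete or continuous. With $\varepsilon=N^{-1/2}$, it gives actual two-part codes with the unbiasedness properties found in [16].

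The constant term is governed by sphere packing, whereas the usual analysis of two-part codes leads to the quantizer of least mean-square error [11], [18]. We obtain the constant for $n=1$. Under an additional condition on higher moments, we obtain it whenever a lattice attains the Cohn–Elkies bound [6].

Several ideas come from other subjects. That fine uniform rounding of a smooth variable is nearly unbiased is classical [19]. Ma, Wu, and Yang [10] found that about $\sqrt{\ln(1/\varepsilon)}$ atoms per unit length are needed to approximate Gaussian mixtures on a long interval. Theirs is the closest lower bound we know, but it constrains a whole density, while a bias condition constrains only the mean of a quantizer. Our test functions are of the kind used by Logan [9] for high-pass signals. Our use of the linear programming bound follows the lower bounds for spherical designs [20].

## II. Preliminaries

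Let $p(x|\theta)=\exp(\theta\cdot x-\psi(\theta))$ be a minimal exponential family with respect to a measure on $\Re^n$ [4]. Let $\Theta$ be the interior of its natural parameter space. We write
$$\eta=\nabla\psi,\qquad g=\nabla^2\psi,\qquad w_J=(\det g)^{1/2}.$$
The inverse of $\theta\mapsto\eta$ is denoted by $\theta(\cdot)$, and the Legendre transform of $\psi$ by $\phi$. We fix a compact convex set $K\subset\Theta$ with nonempty interior $K^\circ$.

*Definition 1:* A two-part code for length $N$ consists of a countable set $\Theta_N\subset\Theta\cap\{|\theta|\le N\}$ and lengths $l$ with $\sum_{\bar\theta\in\Theta_N}e^{-l(\bar\theta)}\le1$. Its MDL estimator is
$$\ddot\theta=\arg\min_{\bar\theta\in\Theta_N}\{-\ln p(x^N|\bar\theta)+l(\bar\theta)\},$$
with ties broken by a fixed ordering. Its redundancy is
$$R_N(\theta)=E_\theta\big[-\ln p(x^N|\ddot\theta)+l(\ddot\theta)+\ln p(x^N|\theta)\big].$$

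The estimator is a function $\ddot\theta(\bar x)$ of the sample mean, and this function is defined on all of $\Re^n$. Its value $\ddot\theta(x)$ is a subgradient at $x$ of the convex function
$$U(x)=\max_{\bar\theta\in\Theta_N}\{\bar\theta\cdot x-\psi(\bar\theta)-l(\bar\theta)/N\}.$$

We fix a sequence $\varepsilon=\varepsilon_N\to0$ with $\varepsilon\ge N^{-1/2}$, and put
$$a=\sqrt{2\ln(1/\varepsilon)},\qquad h=\frac1{a\sqrt N}.$$
Thus $a\to\infty$ and $a^2\le\ln N$. The letters $c,C$ denote positive constants independent of $N$, which may change from line to line.

Let $Z=\sqrt N(\bar x-\eta)$ and $\Lambda(t)=\ln E_\theta e^{t\cdot Z}$. The following standard facts hold uniformly for $\theta$ in compact subsets of $\Theta$. Since $\psi$ is analytic, for complex $t$ with $|t|\le c\sqrt N$ we have
$$\Lambda(t)=\tfrac12t^Tgt+O(|t|^3/\sqrt N),\qquad\nabla\Lambda(t)=gt+O(|t|^2/\sqrt N),\tag{1}$$
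and each higher derivative of $\Lambda$ is bounded. Chernoff's bound gives
$$\Pr\{|Z|\ge r\}\le C\exp(-c\min\{r^2,r\sqrt N\}).\tag{2}$$
By the multivariate Berry–Esseen theorem [3], the probability that $Z$ lies in a convex set differs from its $\mathcal N(0,g)$ probability by at most $C/\sqrt N$.

The first proposition says that the redundancy of a fine code can be read off from its code lengths.

*Proposition 1:* Let $\theta$ range over a compact subset of $\Theta$. Suppose that $|\ddot\theta(x)-\theta(x)|\le Ch$ whenever $|x-\eta|\le N^{-1/4}$. Then, for fixed $L$ and uniformly for $|x-\eta|\le Lh$,
$$R_N(\theta)=l(\ddot\theta(x))-n/2+o(1).$$

*Proof:* Let $r=N(\phi-U)$, and let $D$ denote Kullback–Leibler divergence. On the ball $|x-\eta|\le N^{-1/4}$,
$$r(x)=l(\ddot\theta(x))+ND(\theta(x)\|\ddot\theta(x))=l(\ddot\theta(x))+O(a^{-2}).$$
Also $\nabla r=N(\theta(x)-\ddot\theta(x))$ almost everywhere, so $r$ has Lipschitz constant $CNh$ on that ball. Hence $l(\ddot\theta(x))=r(\eta)+o(1)$ for $|x-\eta|\le Lh$.

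The variable averaged in $R_N(\theta)$ is $N(\theta\cdot\bar x-\psi(\theta)-U(\bar x))$. For $\bar x$ in the ball it equals
$$r(\bar x)-ND(\theta(\bar x)\|\theta)=r(\eta)-\tfrac12Z^Tg^{-1}Z+O(|Z|/a+|Z|^3/\sqrt N).$$
Elsewhere it differs from $r(\eta)$ by $O(N^{3/2}|Z|)$, which is negligible by (2). Taking expectations completes the proof. Q.E.D.

*Proposition 2:* Uniformly for $\theta$ in a compact subset of $\Theta$ and for $s\in\Re^n$,
$$\Pr\{|N\bar x-s|\le1\}\le CN^{-n/2}\exp(-|s-N\eta|/\sqrt N).$$

See the Appendix for the proof.

## III. The Lower Bound

We consider two conditions on a sequence of two-part codes. For a multi-index $\alpha$, let $m_\alpha(\theta)=E_\theta[(\sqrt N(\ddot\theta-\theta))^\alpha]$.

*Assumption 1:* $\sup_{\theta\in K}|E_\theta\ddot\theta-\theta|=O(\varepsilon/\sqrt N)$.

*Assumption 2:* For each $\alpha$, we have $m_\alpha(\theta)-m_\alpha(\theta')=O(\varepsilon)$ uniformly over $\theta,\theta'\in K$ with $|\theta-\theta'|\le N^{-1/2}$.

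For $\varepsilon=N^{-1/2}$, Assumption 1 asks only for bias $O(1/N)$. Assumption 2 is a quantitative version, for moments, of the usual notion of a regular estimator. We need it only to sharpen a constant. Both conditions hold for any bounded estimator that equals $\theta(\bar x)+O(1/N)$ when $\bar x$ is near $\eta(K)$.

Let $\omega_n$ be the volume of the unit ball. Let $\sigma_n$ be twice the first positive zero of the Bessel function $J_{n/2-1}$, so that $\sigma_1=\pi$. Let $\lambda_n$ be the largest number of points per unit volume of a lattice in $\Re^n$ with minimum distance $1$. Finally, let
$$\lambda_n^{LP}=\inf_f\ f(0)\Big/\!\int f,$$
where $f$ ranges over real Schwartz functions with $\int f>0$, nonnegative Fourier transform, and $f(\xi)\le0$ for $|\xi|\ge1$.

Cohn and Elkies [6] proved that $\lambda_n\le\lambda_n^{LP}$. Equality holds for $n=8$, with value $16$ [17], and for $n=24$, with value $2^{24}$ [7]. The computer-assisted preprint [13] gives equality for $n=2$, with value $2/\sqrt3$.

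*Theorem 1:* Under Assumption 1, every compact $K'\subset K^\circ$ satisfies
$$\limsup_{N\to\infty}\Big(\frac{a^2N}e\Big)^{n/2}\int_{K'}e^{-R_N(\theta)}w_J(\theta)\,d\theta\le V,\tag{3}$$
where one may take

a) $V=\omega_n(2\sigma_n)^n$ in all cases;

b) $V=2\pi$ if $n=1$;

c) $V=(2\pi)^n\lambda_n^{LP}$ if Assumption 2 also holds.

*Remark:* By Markov's inequality, (3) bounds the redundancy at most parameters as well as at the worst one. The set of $\theta\in K'$ with $R_N(\theta)\le(n/2)\ln(a^2N/e)-t$ has Jeffreys measure at most $(V+o(1))e^{-t}$.

*Corollary 1:* If $\sup_KR_N\le(n/2)\ln N+O(1)$, then
$$\liminf_{N\to\infty}\ \sqrt N\sup_{\theta\in K}|E_\theta\ddot\theta-\theta|>0.$$

*Proof:* Otherwise Assumption 1 holds along a subsequence for some $\varepsilon\to0$. The proof of Theorem 1 applies along that subsequence, and (3) contradicts $a\to\infty$. Q.E.D.

## IV. Proof of Theorem 1

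We first show that a small bias forces the quantization error to have almost no frequencies below $a$, as a function of $Z$. Convexity of $U$ then forces the cells to be small.

All estimates below are uniform for a base point $\theta$ in any compact subset of $K^\circ$. At the base point we make a linear change of variables so that $g(\theta)=I$. These changes and their inverses are bounded, so they preserve the assumptions. Put
$$Q(z)=\sqrt N\big(\ddot\theta(\eta+z/\sqrt N)-\theta\big).$$
This is a subgradient of a convex function $u$ with $u(0)=0$. We write $E_t$ for expectation under $\theta+t/\sqrt N$, and $E=E_0$. The corresponding likelihood ratio is $e^{t\cdot Z-\Lambda(t)}$. Inside expectations, $Q$ means $Q(Z)$.

*Lemma 1:* For all $z\in\Re^n$,
$$|Q(z)|\le C(1+|z|)^3.\tag{4}$$

*Proof:* The divergence of the vector field $\theta\mapsto E_\theta\ddot\theta$ is $E[Q\cdot Z]$. By Assumption 1 and the divergence theorem, its average over a cube of side $N^{-1/2}$ is bounded. Every such cube therefore contains a base point with $E[Q\cdot Z]\le C$.

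At that point let $\tilde u(z)=u(z)-Q(0)\cdot z$. Convexity gives
$$0\le\tilde u(z)\le(Q(z)-Q(0))\cdot z,$$
so $E\tilde u(Z)\le C$. For each $z$, we have $\tilde u\ge\tilde u(z)$ on a half-space whose boundary passes through $z$. If $z$ is bounded, the Berry–Esseen theorem bounds the probability of this half-space from below. Thus $\tilde u$, and hence its subgradient $Q-Q(0)$, is uniformly bounded on each fixed ball.

Since the cube was arbitrary, $\ddot\theta$ oscillates by $O(N^{-1/2})$ on every ball of radius $N^{-1/2}$ centered in a compact subset of $\eta(K^\circ)$. Chaining such balls gives, now at every base point,
$$|Q(z)-Q(0)|\le C(1+|z|)\qquad(|z|\le c\sqrt N).$$
For larger $z$, the left side is at most $CN^{3/2}\le C|z|^3$. Hence $E|Q-Q(0)|\le C$. As $EQ=O(\varepsilon)$, we get $Q(0)=O(1)$, and (4) follows. Q.E.D.

*Lemma 2:* Let $P$ be a polynomial whose degree and coefficients are bounded independently of $N$. Suppose that $|E_tQ^\alpha-P(t)|\le\varepsilon a^C$ for real $|t|\le a^2$. Then, for $|\xi|\le1$,
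$$\big|E[Q^\alpha e^{ia\xi\cdot Z}]-P(ia\xi)e^{\Lambda(ia\xi)}\big|\le a^Ce^{-a^2(1-|\xi|)^2/2}.\tag{5}$$

*Proof:* Write $\xi=|\xi|v$ with $|v|=1$. The function
$$f(s)=e^{-\Lambda(sv)}E[Q^\alpha e^{sv\cdot Z}]-P(sv)$$
is analytic on the rectangle $|\mathrm{Re}\,s|\le a^2$, $0\le\mathrm{Im}\,s\le a$. Lemma 1, applied at $\theta+t/\sqrt N$, gives $E_t|Q^\alpha|\le a^C$ for $|t|\le a^2$. Together with (1), this gives $|f(s)|\le a^Ce^{(\mathrm{Im}\,s)^2/2}$ on the rectangle.

Now consider $f(s)\exp(ias-s^2/a^2)$. Its modulus is at most $a^C\varepsilon$ on the bottom side, $a^Ce^{-a^2/2}=a^C\varepsilon$ on the top side, and $a^Ce^{-a^2}$ on the vertical sides. The maximum principle yields
$$|f(ia|\xi|)|\le a^C\exp(-a^2/2+a^2|\xi|).$$
Multiplying by $|e^{\Lambda(ia\xi)}|\le2e^{-a^2|\xi|^2/2}$ proves (5). Q.E.D.

We now pass to the scale $h$. Put $Y=aZ$ and
$$q_N(y)=aQ(y/a)=\big(\ddot\theta(\eta+hy)-\theta\big)/h.$$
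Call $\chi$ *low-pass* if $\chi(y)=\int\tilde\chi(\xi)e^{i\xi\cdot y}d\xi$, where $\tilde\chi$ is smooth and compactly supported in the open unit ball.

Under Assumption 1, Lemma 2 applies to $Q_i$ with $P(t)=t_i$. By (1),
$$E[Ze^{ia\xi\cdot Z}]=\big(ia\xi+O(a^2/\sqrt N)\big)e^{\Lambda(ia\xi)}.$$
Since $N^{-1/2}\le e^{-a^2/2}$, each fixed low-pass $\chi$ satisfies
$$E[(q_N(Y)-Y)\chi(Y-p)]=O(e^{-ca^2})\tag{6}$$
uniformly in $p\in\Re^n$. Similarly, (1) gives
$$E\chi(Y-p)=(2\pi a^2)^{-n/2}\int\chi(y)e^{-|y+p|^2/2a^2}dy+O(e^{-ca^2}).\tag{7}$$

Under Assumption 2, we have $m_\beta(\theta+t/\sqrt N)=m_\beta(\theta)+O(\varepsilon(1+|t|))$ for each $\beta$. Expanding $Q^\alpha=((Q-t)+t)^\alpha$ shows that Lemma 2 applies to every $\alpha$, with $P(t)=E(Q+t)^\alpha$. The term $P(ia\xi)e^{\Lambda(ia\xi)}$ is exponentially small away from $\xi=0$. Hence
$$E[q_N(Y)^\alpha\chi(Y)]=O(e^{-ca^2})\qquad\text{if }0\notin\operatorname{supp}\tilde\chi.\tag{8}$$

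We shall use even, nonnegative, low-pass functions $k$ with $\int k=1$ and with $\int|y|^2k$ arbitrarily close to $\sigma_n^2$. To obtain one, square and normalize the Fourier transform of a smooth real radial function $v$ supported in $|\xi|<1/2$. Then $\int|y|^2k=\int|\nabla v|^2/\int v^2$. The infimum of this quotient is the first Dirichlet eigenvalue of that ball, which is $\sigma_n^2$.

*Lemma 3:* We have $|q_N(y)-y|\le2\sigma_n+o(1)$ uniformly on bounded sets, and $|q_N(y)|\le C(1+|y|)^3$ everywhere.

*Proof:* Let $p=q_N(0)/2$. Lemma 1 gives $|p|\le Ca$. Subgradients are monotone, so $(q_N(Y)-2p)\cdot Y\ge0$. Multiply this by $k(Y-p)$ and take expectations.

Each $y_ik(y-p)$ is a combination of translates of two fixed low-pass functions, with coefficients $O(a)$. Thus (6) allows us to replace $q_N(Y)$ by $Y$. Since $(Y-2p)\cdot Y=|Y-p|^2-|p|^2$, formula (7) gives
$$\int(|y|^2-|p|^2)\,k(y)\,e^{-|y+p|^2/2a^2}dy\ge-o(1).$$
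Divide by $e^{-|p|^2/2a^2}$, which is bounded below. The remaining exponential factor is bounded and tends to $1$ pointwise. Therefore $|p|^2\le\int|y|^2k+o(1)$, and so $|q_N(0)|\le2\sigma_n+o(1)$.

Applying this at the base point $\theta(\eta+hy)$ proves the first claim. It also gives $|q_N(y)|\le C(1+|y|)$ for $|y|\le c/h$. For larger $y$, we have $|q_N(y)|\le CN/h\le C|y|^3$. Q.E.D.

*Lemma 4:* Along any sequence of sample sizes and base points in $K'$, a subsequence of $q_N$ converges almost everywhere to a monotone map $q$ with $|q(y)-y|\le2\sigma_n$. Every low-pass $\chi$ satisfies
$$\int(q(y)-y)\chi(y)\,dy=0.\tag{9}$$
Under Assumption 2, it also satisfies
$$\int\chi(q(y))\,dy=\int\chi(y)\,dy.\tag{10}$$

*Proof:* By Lemma 3, a subsequence of the convex functions $a^2u(y/a)$ converges locally uniformly. Let $q$ be the gradient of the limit. Wherever it exists, $y_N\to y$ implies $q_N(y_N)\to q(y)$ [15, Theorem 24.5].

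Let $\mu_N$ be $(2\pi a^2)^{n/2}$ times the law of $Y$. By the Berry–Esseen theorem, $\mu_N$ converges to Lebesgue measure on bounded boxes and is uniformly bounded on unit cubes. The extended continuous mapping theorem and the growth bound of Lemma 3 now give
$$\int q_N^\alpha\,\chi\,d\mu_N\to\int q^\alpha\chi\,dy$$
for every $\alpha$ and every Schwartz function $\chi$. Thus (6) implies (9).

Under Assumption 2, (8) implies that $\int q^\alpha\chi=0$ for all low-pass $\chi$ with $0\notin\operatorname{supp}\tilde\chi$. This class is closed under multiplication by polynomials. Hence the same identity holds with $r(y)=q(y)-y$ in place of $q$.

Within the open unit ball, the Fourier transform of $r^\alpha$ is therefore supported at the origin. Its part there is the transform of a polynomial. That polynomial is a convolution of the bounded function $r^\alpha$ with a Schwartz function, so it is constant. Consequently there are constants $c_\alpha$ with $\int r^\alpha\chi=c_\alpha\int\chi$ for every low-pass $\chi$.

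Finally, expand the entire function $\chi$:
$$\chi(q(y))=\sum_\alpha r(y)^\alpha\,\partial^\alpha\chi(y)/\alpha!.$$
Bernstein's inequality $\|\partial^\alpha\chi\|_1\le\|\chi\|_1$ justifies termwise integration. Each $\partial^\alpha\chi$ is low-pass, and its integral vanishes unless $\alpha=0$. This proves (10). Q.E.D.

*Lemma 5:* Let $V$ be as in a), b), or c), and let $V'>V$. For every sufficiently large fixed $L$, the map $q_N$ takes at least $\omega_nL^n/V'$ values on $\{|y|\le L\}$, for all large $N$ and all base points in $K'$.

*Proof:* Suppose the claim fails for some $L$. Then a limit $q$ from Lemma 4 takes only $J<\omega_nL^n/V'$ values on that ball, outside a null set. We show that this is impossible for large $L$, uniformly in $q$.

a) Every level set of $q$ lies in a ball of radius $2\sigma_n$, so its volume is at most $V$.

b) Here $q$ is nondecreasing. Integrating by parts and using (9) for $\chi'$, we get $\int\chi\,dq=\int\chi\,dy$ for low-pass $\chi$. If $q$ is constant on $(p-r,p+r)$, take $\chi(y)=((y-p)^2-r^2)k(y-p)$. This function is nonnegative on the support of $dq$, so $r^2\le\int y^2k$. Hence $r\le\pi$, and every level set has length at most $2\pi$.

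c) Take $f$ as in the definition of $\lambda_n^{LP}$, dilated slightly so that $f(\xi)\le0$ for $|\xi|\ge1-\delta$. Let $\gamma\ge0$ be smooth and compactly supported in the open unit ball, and put $\gamma_L(y)=\gamma(y/L)$. Define
$$S(\xi)=\int\gamma_L(q(y))e^{-i\xi\cdot q(y)}dy.$$
For large $L$, only $|y|\le L$ contributes. Thus $S(\xi)=\sum_{j=1}^Jv_je^{-i\xi\cdot y_j}$ with $v_j\ge0$.

Choose a Schwartz function $\kappa$ whose Fourier transform equals $1$ near $0$ and is supported in $|\xi|\le\delta/2$. For $|\xi|\le1-\delta$, the function $(\gamma_L*\kappa)(y)e^{-i\xi\cdot y}$ is low-pass. Moreover, every Schwartz seminorm of $\gamma_L-\gamma_L*\kappa$ decays faster than any power of $L$. By (10), for every $m$,
$$S(\xi)=\int\gamma_L(y)e^{-i\xi\cdot y}dy+O(L^{-m})\qquad(|\xi|\le1-\delta).$$
The sign condition on $f$ and Plancherel's formula give
$$\int f|S|^2\le\int_{|\xi|\le1-\delta}f|S|^2=(1+o(1))(2\pi)^nf(0)L^n\int\gamma^2$$
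as $L\to\infty$. Since the Fourier transform of $f$ is nonnegative, we also have
$$\int f|S|^2\ge\Big(\int f\Big)\sum_jv_j^2\ge\Big(\int f\Big)\frac{S(0)^2}J.$$
Therefore
$$J\ge(1-o(1))\,L^n\,\frac{\int f}{(2\pi)^nf(0)}\cdot\frac{(\int\gamma)^2}{\int\gamma^2}.$$
Taking $f$ nearly optimal and $\gamma$ close to the indicator of the unit ball gives the contradiction. Q.E.D.

We can now prove the theorem. Return to the original coordinates, and put $L'=L+2\sigma_n+1$. Lemma 3 supplies the hypothesis of Proposition 1. By Lemmas 3 and 5, for each $\theta\in K'$ the ellipsoid
$$B(\theta)=\{\bar\theta:\ |g(\theta)^{1/2}(\bar\theta-\theta)|\le L'h\}$$
contains at least $\omega_nL^n/V'$ codepoints of length $R_N(\theta)+n/2+o(1)$. Hence
$$\frac{\omega_nL^n}{V'}\,e^{-R_N(\theta)-n/2}\le(1+o(1))\sum_{\bar\theta\in\Theta_N\cap B(\theta)}e^{-l(\bar\theta)}.$$
For each $\bar\theta$, the set of $\theta\in K'$ with $\bar\theta\in B(\theta)$ has Jeffreys measure at most $(1+o(1))\omega_n(L'h)^n$. Integration and Kraft's inequality give
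$$\int_{K'}e^{-R_N}w_J\,d\theta\le(1+o(1))\,V'(L'/L)^ne^{n/2}h^n.$$
Letting $N\to\infty$, then $L\to\infty$, and then $V'\downarrow V$ proves (3). Q.E.D.

## V. A Nearly Unbiased MDL Estimator

*Theorem 2:* Let $w$ be positive and of class $C^\infty$ near $K$, with $\int_Kw\,d\theta=1$. For every $\delta>0$, there are two-part codes satisfying Assumptions 1 and 2 such that, for large $N$ and all $\theta\in K$,
$$R_N(\theta)\le\frac n2\ln\frac{a^2N}e+\ln\frac{w_J(\theta)}{w(\theta)}-\ln\big((2\pi)^n\lambda_n\big)+\delta.\tag{11}$$
Moreover, uniformly on $K$,
$$E_\theta\ddot\theta=\theta+\frac1Ng^{-1}\nabla\ln\frac w{w_J^2}+o(\varepsilon/\sqrt N),\tag{12}$$
$$E_\theta\eta(\ddot\theta)=\eta+\frac1N\nabla\ln\frac w{w_J}+o(\varepsilon/\sqrt N).\tag{13}$$

Locally, our codebook is dual to a densest lattice packing. Since $g$ varies, different lattices must be joined without creating bias at the seams. We do this by changing the code lengths slowly, so that the points of a common finer lattice come into use gradually. For discrete data, the cell boundaries can also resonate with the possible values of $\bar x$. We prevent this by a very small perturbation of the code lengths.

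*The idealized estimator.* Let $\rho=w/w_J$ and $\Psi=\psi-(\ln\rho)/N$. For large $N$, $\Psi$ is uniformly convex on a compact convex neighborhood of $K$. Let $\theta^*$ be the inverse of $\nabla\Psi$. On a fixed neighborhood of $\eta(K)$,
$$\theta^*(x)=\theta(x)+g^{-1}\nabla\ln\rho/N+O(N^{-2}),$$
and each derivative of $\theta^*-\theta(\cdot)$ is $O(1/N)$.

*The lattices.* Within that neighborhood, choose finitely many closed cubes $H_i$ with disjoint interiors. We require their union $H$ to contain $\eta(K)$ in its interior, and $\int_{\theta(H)}w\,d\theta\le1+\delta$. If the cubes are small enough, there are lattices $L_i\subset\mathbb Q^n$ such that, throughout $H_i$,
$$\xi^Tg\xi\ge1+\delta\quad(0\ne\xi\in2\pi L_i^*),\qquad\det L_i\ge\frac{(2\pi)^n\lambda_nw_J}{(1+\delta)^{n+1}}.\tag{14}$$
Here $L_i^*$ is the dual lattice and $\det L_i$ is the covolume. Indeed, let $2\pi L_i^*$ approximate the image under $(1+\delta)g^{-1/2}$ of a densest lattice with minimum distance $1$, with $g$ evaluated at the center of $H_i$. Since the $L_i$ are rational, some lattice $\Gamma$ contains them all.

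Choose closed cubes $H_i'$ in the interiors of the $H_i$ so that
$$\frac1{\det\Gamma}\int_{H\setminus\bigcup H_i'}\rho\,d\eta\le\frac\delta{(2\pi)^n\lambda_n}.\tag{15}$$
Let $A$ be a large constant. Choose smooth functions $A_i$ supported in the interior of $H_i$, with $0\le A_i\le A$ and $A_i=A$ on $H_i'$.

*The code.* Put
$$\tau=\frac1{Nh}=\frac a{\sqrt N}\le a\varepsilon,\qquad M=a^{1/16}.$$
For $j\in\Gamma$ with $hj\in H$, define a candidate point $\theta_j=\theta^*(hj)$ with length
$$l(\theta_j)=l_0-\ln\rho(\theta_j)+a^{-2}\Big(\sum_iA_i(hj)1\{j\notin L_i\}+M\tau\zeta_j\Big),\tag{16}$$
where
$$l_0=-n\ln h-\ln((2\pi)^n\lambda_n)+(n+4)\delta.$$
The numbers $\zeta_j\in[-1,1]$ will be fixed in Lemma 7.

Let $G$ be the $N^{-1/4}$-neighborhood of $\eta(K)$. The codebook consists of the candidates that are selected by the MDL rule, with lexicographic tie-breaking, for some $x\in G$. Deleting the other candidates does not change the estimator on $G$.

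## VI. Proof of Theorem 2

In this section we write $y=x/h$ and $Y=\bar x/h$, so that $Y=\eta/h+aZ$. Since $Nh^2=a^{-2}$, the MDL rule on $G$ selects the index $j(y)$ minimizing $s_j(y)+M\tau\zeta_j$, where the *score* is
$$s_j(y)=\frac{\Psi(\theta_j)-\Psi(\theta^*(x))-x\cdot(\theta_j-\theta^*(x))}{h^2}+\sum_iA_i(hj)1\{j\notin L_i\}.$$
The first term lies between $c|j-y|^2$ and $C|j-y|^2$, with constants independent of $A$. Hence there is a constant $r_0$ such that any index with $|j-y|>r_0$ has a score exceeding the minimum by at least $1$.

We first check the code lengths. If $A$ is large enough, an index $j\notin L_i$ with $hj\in H_i'$ is never selected, because the point of $L_i$ nearest to $y$ has a smaller score. By Riemann summation,
$$\sum_{\bar\theta\in\Theta_N}e^{-l(\bar\theta)}\le(1+o(1))\frac{e^{-l_0}}{h^n}\Big(\sum_i\int_{H_i}\frac{\rho\,d\eta}{\det L_i}+\int_{H\setminus\bigcup H_i'}\frac{\rho\,d\eta}{\det\Gamma}\Big).$$
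Since $d\eta=w_J^2\,d\theta$, (14) and (15) bound the expression in parentheses by $(1+\delta)^{n+3}/((2\pi)^n\lambda_n)$. Thus Kraft's inequality holds for large $N$. Also $|\ddot\theta(x)-\theta(x)|\le Ch$ on $G$. Proposition 1 and (16) give (11), after $\delta$ is replaced by a smaller constant.

It remains to compute moments. Put $d(y)=j(y)-y$ for $hy\in G$, and $d(y)=0$ otherwise. For now, let the $\zeta_j$ be independent with a fixed smooth density supported in $[-1,1]$. We write $E_\zeta$ for expectation over them.

Call a set $T$ *thin* if its intersection with each unit cube is covered by at most $C$ slabs of width $CMτ$. Such an intersection is covered by $CM\tau^{1-n}$ balls of radius $\tau$. Since $Y=\tau N\bar x$, Proposition 2 gives, for the unit cube $I$ with center $v$,
$$\Pr\{Y\in T\cap I\}\le CM\tau a^{-n}e^{-|v-\eta/h|/a}.\tag{17}$$
Summing over cubes gives, for each fixed $m$,
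$$E[(1+|Z|)^m1_T(Y)]\le CM\tau.\tag{18}$$
The same bounds hold for all translates of $T$.

For $x_0\in H$, define the *frozen scores*
$$s_j^0(y)=\tfrac12(j-y)^Tg(\theta(x_0))^{-1}(j-y)+\sum_iA_i(x_0)1\{j\notin L_i\}\qquad(j\in\Gamma).$$
We enlarge $r_0$ so that it serves for these scores too. For $hy\in G$ and $|j-y|\le r_0$, Taylor's formula gives
$$s_j(y)-s_j^0(y)=O(h+|hy-x_0|).\tag{19}$$
Let $T(x_0)$ be the set of $y$ at which two indices within $r_0$ of $y$ have frozen scores differing by at most $C_0M\tau$, where $C_0$ is a large constant. A difference of two frozen scores is affine in $y$, with gradient bounded away from zero. Hence $T(x_0)$ is thin.

Let $f_\alpha(y)$ be the $\zeta$-average of $(j-y)^\alpha$, where $j$ minimizes $s_j^0(y)+M\tau\zeta_j$. If $x_0\in H_i$, then $f_\alpha$ is $L_i$-periodic. We denote its mean over a period by $\langle f_\alpha\rangle$.

*Lemma 6:* Take $x_0=\eta(\theta)$. For all $\alpha,\beta$, uniformly for $\theta\in K$,
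$$E\big[Z^\beta E_\zeta\,d(Y)^\alpha\big]=E[Z^\beta]\langle f_\alpha\rangle+o(a\varepsilon).$$
Moreover, $\langle f_\alpha\rangle=0$ if $|\alpha|=1$. For every $\alpha$, the mean $\langle f_\alpha\rangle$ changes by $O(N^{-1/2})$ when $\theta$ does.

*Proof:* Near any $y$, only boundedly many indices compete. The probability that a given index wins is a convolution of an indicator with a smooth density. As a function of the scores, it has first derivatives $O((M\tau)^{-1})$ and second derivatives $O((M\tau)^{-2})$. Outside $T=T(x_0)$, the frozen winner does not depend on $\zeta$ and is locally constant. Therefore
$$|\nabla^2f_\alpha|\le C+C(M\tau)^{-2}1_T.\tag{20}$$

When $|Z|\le aM$, the error in (19) is $O((1+|Z|)\tau/a)=O(M\tau)$. For large $C_0$ it does not change the winner outside $T$, so
$$|E_\zeta\,d(Y)^\alpha-f_\alpha(Y)|\le C\,\frac{1+|Z|}{aM}\,1_T(Y).$$
By (18) and (2), replacing $E_\zeta d^\alpha$ by $f_\alpha$ costs $O(\tau/a+e^{-ca^2M^2})=o(a\varepsilon)$.

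Next take an even Schwartz function $\kappa$ with integral $1$ whose Fourier transform is supported in $|\xi|\le\delta_0$. Put $\tilde f(y)=\int f_\alpha(y-\tau v)\kappa(v)\,dv$. Taylor's formula with integral remainder, (20), and (18) give
$$E|Z^\beta(f_\alpha-\tilde f)(Y)|\le C\tau^2\big(1+(M\tau)^{-1}\big)=o(a\varepsilon).$$

The function $\tilde f$ is a trigonometric polynomial with constant term $\langle f_\alpha\rangle$ and bounded coefficients. Its frequencies $\xi$ lie in $2\pi L_i^*$ and satisfy $|a\xi|\le\delta_0\sqrt N$. For these frequencies, differentiating $e^\Lambda$ and using (1) gives
$$|E[Z^\beta e^{i\xi\cdot Y}]|\le C(1+a|\xi|)^{|\beta|}\exp\big(-\tfrac12(1-C\delta_0)a^2\xi^Tg\xi\big).$$
Choose $\delta_0$ so that $(1-C\delta_0)(1+\delta)>1$. By (14), the sum over $\xi\ne0$ is $o(e^{-a^2/2})=o(\varepsilon)$. This proves the first claim.

The function $E_\zeta\min_j(s_j^0(y)+M\tau\zeta_j)$ is periodic and Lipschitz. Its gradient is $-g^{-1}$ times the vector $(f_\alpha)_{|\alpha|=1}$, so that vector has mean zero.

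Finally, moving $\theta$ by $O(N^{-1/2})$ changes the competing frozen scores by $O(N^{-1/2})$. It therefore changes $f_\alpha$ only on a thin set, and there by $O(N^{-1/2}/(M\tau))$. A thin set has density $O(M\tau)$, which proves the last claim. Q.E.D.

The next lemma replaces the average over $\zeta$ by a single choice that works for all $\theta$.

*Lemma 7:* For every choice of $\zeta$ and all $\alpha,\beta$,
$$E\big|Z^\beta\big(d(Y)^\alpha-E_\zeta\,d(Y)^\alpha\big)\big|=O(M\tau).$$
There is a choice of $\zeta$ such that, for every $\beta$,
$$E\big[Z^\beta\big(d(Y)-E_\zeta\,d(Y)\big)\big]=o(\tau).$$
Both estimates are uniform for $\theta\in K$.

*Proof:* Partition $\Re^n$ into cubical blocks of side $b=\lfloor\sqrt a\rfloor$. Consider the finitely many blocks $B$ that meet $G/h$. Let $y_B$ be the center of $B$, and let $\theta_B=\theta(hy_B)$.

Apply (19) with $x_0=hy_B$. Since $hb=o(\tau)$, the winner on $B\setminus T(x_0)$ does not depend on $\zeta$. Thus all the differences $d^\alpha-E_\zeta d^\alpha$ vanish outside one thin set that does not depend on $\zeta$. They are bounded, so (18) proves the first claim.

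Let $\Delta=d-E_\zeta d$ and $W_B=E_{\theta_B}[\Delta(Y)1_B(Y)]$. Splitting $B$ into unit cubes writes $W_B$ as a sum of $b^n$ terms. Each has $\zeta$-mean zero and, by (17), is $O(M\tau a^{-n})$. Each depends only on the $\zeta_j$ with $j$ within $r_0$ of its cube. Hence
$$E_\zeta|W_B|^2\le Cb^n(M\tau a^{-n})^2.$$
By Chebyshev's inequality, the condition
$$|W_B|\le M\tau(b/a)^nb^{-1/4}\tag{21}$$
fails with probability $O(b^{-1/2})$.

For large $N$, this failure is independent of the collection of failures in all nonadjacent blocks. We use the Lovász local lemma [1]: finitely many events of probability at most $p$, each independent of the collection of all but $m$ others, can all be avoided if $ep(m+1)\le1$. Here $m\le3^n-1$. We may therefore fix $\zeta$ so that (21) holds for every block.

Now let $\theta\in K$ and $z_B=(y_B-\eta/h)/a$. By (17), the blocks with $|z_B|>\sqrt a$ contribute $O(M\tau e^{-c\sqrt a})=o(\tau)$ to $E[Z^\beta\Delta(Y)]$.

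On each remaining block, let $\Omega(y)$ be $Z^\beta$ times the likelihood ratio of $\theta$ to $\theta_B$, regarded as a function of $y$. At $y_B$ that ratio equals $e^{-ND(\theta_B\|\theta)}\le e^{-c|z_B|^2}$. Its logarithm has gradient $(\theta-\theta_B)/\tau=O(|z_B|/a)$. Consequently, on $B$,
$$|\Omega(y_B)|\le Ce^{-c|z_B|^2},\qquad|\Omega(y)-\Omega(y_B)|\le C(b/a)e^{-c|z_B|^2}.$$
Using (21) for the constant part of $\Omega$ and (17) for the rest, we obtain
$$|E_\theta[Z^\beta\Delta(Y)1_B(Y)]|\le CM\tau\,(b^{-1/4}+b/a)\,(b/a)^ne^{-c|z_B|^2}.$$
The points $z_B$ lie on a grid of spacing $b/a$. The sum over blocks is therefore $O(M\tau a^{-1/8})=o(\tau)$. Q.E.D.

Fix this $\zeta$ and put $\ddot Z=Z+d(Y)/a$. In the binomial expansion of $\ddot Z^\alpha$, Lemmas 6 and 7 give an error $o(a\varepsilon)/a$ for terms linear in $d$. For terms of higher degree in $d$, the error is $O(Ma\varepsilon)/a^2$. Hence
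$$E\ddot Z^\alpha=\sum_{\gamma\le\alpha}\binom\alpha\gamma a^{-|\gamma|}E[Z^{\alpha-\gamma}]\langle f_\gamma\rangle+o(\varepsilon).\tag{22}$$
In particular, $E\ddot Z=o(\varepsilon)$ and $E\ddot Z\ddot Z^T=g+o(1)$.

Outside an event of probability $O(e^{-c\sqrt N})$, we have $\ddot\theta=\theta^*(\eta+\ddot Z/\sqrt N)$. The codebook lies in a fixed compact subset of $\Theta$, so that event is negligible. For any smooth function $F$ on $\Theta$, Taylor's formula now gives
$$EF(\ddot\theta)=F(\theta^*(\eta))+\frac1{2N}\sum_{k,m}g_{km}\frac{\partial^2F}{\partial\eta_k\partial\eta_m}+o(\varepsilon/\sqrt N).$$
For $F=\eta$ the sum vanishes, and we obtain (13). For $F=\theta$ the sum equals $-2g^{-1}\nabla\ln w_J$, and we obtain (12). Since $1/N\le\varepsilon/\sqrt N$, Assumption 1 follows.

Finally, $m_\alpha(\theta)=E(g^{-1}\ddot Z)^\alpha+O(N^{-1/2})$. The moments of $Z$ are those of $\mathcal N(0,g)$ up to $O(N^{-1/2})$. Thus (22) and the last claim of Lemma 6 give Assumption 2. Q.E.D.

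## VII. Discussion

To compare the two theorems, let $w$ be as in Theorem 2 and put
$$\mathcal E_N=\sup_{\theta\in K}\Big\{R_N(\theta)-\ln\frac{w_J(\theta)}{w(\theta)}\Big\}-\frac n2\ln\frac N{2\pi e}-\frac n2\ln\frac{\ln(1/\varepsilon)}\pi.$$

*Theorem 3:* The following statements hold.

a) Under Assumption 1, $\liminf\mathcal E_N\ge-\ln(\omega_n(\sigma_n/\pi)^n)$. If $n=1$, then $\liminf\mathcal E_N\ge0$.

b) Under Assumptions 1 and 2, $\liminf\mathcal E_N\ge-\ln\lambda_n^{LP}$.

c) For every $\delta>0$, some codes satisfying both assumptions, as well as (12) and (13), have $\limsup\mathcal E_N\le-\ln\lambda_n+\delta$.

*Proof:* If $R_N\le t+\ln(w_J/w)$ on $K$, then $\int_{K'}e^{-R_N}w_J\,d\theta\ge e^{-t}\int_{K'}w\,d\theta$. Apply Theorem 1 and let $K'$ increase to $K^\circ$ to obtain a) and b). Statement c) restates Theorem 2. Q.E.D.

Take $\varepsilon=N^{-1/2}$ and $w\propto w_J$. In the cases of Table I, the least worst-case redundancy compatible with bias $O(1/N)$ is, to within an arbitrarily small constant,
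$$\frac n2\ln\frac N{2\pi e}+\ln\int_Kw_J\,d\theta+\frac n2\ln\frac{\ln N}{2\pi}-\ln\lambda_n.$$
The first two terms are the minimax redundancy of unrestricted codes [5].

**TABLE I. Cases in Which the Constant Is Determined**

| $n$ | Assumptions | Lattice | $\lambda_n$ |
|---|---|---|---|
| 1 | 1 | $\mathbb Z$ | $1$ |
| 2 (using [13]) | 1 and 2 | hexagonal | $2/\sqrt3$ |
| 8 | 1 and 2 | $E_8$ | $16$ |
| 24 | 1 and 2 | Leech | $2^{24}$ |

With the same $\varepsilon$, formula (13) shows that the code for $w\propto w_J$ has bias $o(1/N)$ in $\eta$. The uniform prior on $\eta$ is $w\propto w_J^2$, and (12) shows that its code has bias $o(1/N)$ in $\theta$. Thus both unbiasedness properties of the MDL estimator in [16] can survive quantization. By Corollary 1, they cannot do so for $\theta$ at a bounded excess redundancy.

*Example 1 (Normal Mean):* Let the variance be $1$, and round $\bar x$ to a grid of spacing $\Delta/\sqrt N$. The Fourier series of the sawtooth function gives
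$$\sqrt N(E_\theta\ddot\theta-\theta)=\frac\Delta\pi\sum_{k\ge1}\frac{(-1)^k}k\,e^{-2\pi^2k^2/\Delta^2}\sin\frac{2\pi k\sqrt N\theta}\Delta.$$
The spacing derived in [16], [18] is $\Delta=\sqrt{12}$, for which the bias oscillates with amplitude about $0.21/\sqrt N$. The spacing $\Delta=2\pi/\sqrt{\ln N}$ gives bias $o(1/N)$. Theorem 3 shows that irregular spacing and unequal code lengths cannot improve its worst-case redundancy by a constant while keeping the bias $O(1/N)$.

*Example 2 (An Encoder That Does Not Minimize):* Use a grid of spacing $N^{-1/2}$ near $K$, with equal code lengths. Let the encoder round $\theta^*(\bar x)$ at random to a vertex of its grid cube, preserving the conditional mean. When $\bar x\notin G$, let it use any fixed codepoint. This scheme has redundancy $(n/2)\ln N+O(1)$, and its mean satisfies (12) with error $o(1/N)$. The term $(n/2)\ln\ln N$ is therefore the price of always choosing the shortest description. That rule makes the estimator monotone, which is what Lemmas 1 and 3 use.

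Some questions remain. For $n\ge2$ we have not found the constant under Assumption 1 alone, and we do not know whether Assumption 2 changes it. We have not treated $\varepsilon<N^{-1/2}$ or parameters near the boundary of $\Theta$. The results are also asymptotic: $\ln\ln N$ grows so slowly that the omitted terms matter at ordinary sample sizes.

## Appendix: Proof of Proposition 2

Choose a nonnegative Schwartz function that is at least $1$ on the unit ball and whose Fourier transform is supported in a small ball $|\xi|\le\delta_0$. On that ball, (1) gives $|E_\theta e^{i\xi\cdot N\bar x}|\le e^{-cN|\xi|^2}$. Fourier inversion yields
$$\Pr\{|N\bar x-s|\le1\}\le C\int e^{-cN|\xi|^2}d\xi\le CN^{-n/2},$$
uniformly in $s$ and locally uniformly in $\theta$.

Write $(s-N\eta)/\sqrt N=rv$ with $r\ge0$ and $|v|=1$. Apply the preceding bound at $\theta'=\theta+v/\sqrt N$. On the event in question, the likelihood ratio of $\theta$ to $\theta'$ is $e^{-v\cdot Z+\Lambda(v)}\le Ce^{-r}$. This proves the proposition. Q.E.D.

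## References

[1] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

[2] A. R. Barron, "Logically smooth density estimation," Ph.D. dissertation, Stanford Univ., 1985.

[3] R. N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

[4] L. D. Brown, *Fundamentals of Statistical Exponential Families*. Inst. Math. Statist., 1986.

[5] B. S. Clarke and A. R. Barron, "Jeffreys' prior is asymptotically least favorable under entropy risk," *J. Statist. Planning and Inference*, vol. 41, pp. 37–60, 1994.

[6] H. Cohn and N. Elkies, "New upper bounds on sphere packings I," *Ann. of Math.*, vol. 157, pp. 689–714, 2003.

[7] H. Cohn, A. Kumar, S. D. Miller, D. Radchenko, and M. Viazovska, "The sphere packing problem in dimension 24," *Ann. of Math.*, vol. 185, pp. 1017–1033, 2017.

[8] D. Firth, "Bias reduction of maximum likelihood estimates," *Biometrika*, vol. 80, pp. 27–38, 1993.

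[9] B. F. Logan, "Properties of high-pass signals," doctoral dissertation, Columbia Univ., 1965.

[10] Y. Ma, Y. Wu, and P. Yang, "On the best approximation by finite Gaussian mixtures," arXiv:2404.08913, 2024.

[11] E. Makalic and D. F. Schmidt, "Asymptotic theory and first-order bias of the Wallace–Freeman estimator," arXiv:2604.01568, 2026.

[12] M. Okudo and K. Yano, "Matching prior pairs connecting maximum a posteriori estimation and posterior expectation," *Bayesian Anal.*, 2024, doi:10.1214/24-BA1500.

[13] OpenAI, "A sharp Fourier certificate for planar circle packing," preprint, github.com/openai/math, Sept. 2026.

[14] J. Rissanen, "Modeling by shortest data description," *Automatica*, vol. 14, pp. 465–471, 1978.

[15] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[16] J. Takeuchi, "Characterization of the Bayes estimator and the MDL estimator for exponential families," *IEEE Trans. Inform. Theory*, vol. 43, pp. 1165–1174, 1997.

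[17] M. Viazovska, "The sphere packing problem in dimension 8," *Ann. of Math.*, vol. 185, pp. 991–1015, 2017.

[18] C. S. Wallace and P. R. Freeman, "Estimation and inference by compact coding," *J. Roy. Statist. Soc. B*, vol. 49, pp. 240–265, 1987.

[19] B. Widrow and I. Kollár, *Quantization Noise*. Cambridge Univ. Press, 2008.

[20] V. A. Yudin, "Lower bounds for spherical designs," *Izv. Math.*, vol. 61, pp. 673–683, 1997.
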